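\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}_\epsilon}
\newcommand{\hit}{\mathcal{K}_\epsilon}
\newcommand{\Search}{\mathrm{Search}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\algobox}[2]{\begin{center}\fbox{\parbox{0.94\textwidth}{\textbf{#1}\par\smallskip #2}}\end{center}}

\title{How often must full precision be restored?\\ Sharp bounds for minimization with random models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-region methods with random models rely on estimates that are accurate with large probability, while inexact restoration methods can fall back on evaluations at full precision. We determine how many such evaluations are unavoidable when the probability is small. Let $T=L\Delta/\epsilon^2$ be the usual complexity of finding an $\epsilon$-stationary point of a smooth nonconvex function. Suppose that the models are accurate with probability $p\le 1/3$ and arbitrary otherwise, and set $\nu=2^{\lfloor 1/p\rfloor-2}$. Given a budget of $B\ge T^2$ inexact evaluations, the number of full-precision evaluations that is necessary and sufficient has order
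\[
T\big/\min\big\{(\log B)^{1/(\nu-1)},\,T^{1/\nu}\big\}.
\]
The complexity therefore changes at each of the probabilities $1/4,1/5,1/6,\dots$. If full precision is never used, the optimal expected time to visit an $\epsilon$-stationary point is $\exp(\Theta(T^{1-1/\nu}))$. If accuracy is assumed for the gradients only, the two quantities become $\Theta(T)$ and $\exp(\Theta(T))$. The lower bounds hold for all randomized algorithms.
\end{abstract}

{\small
\noindent\textbf{Keywords}: random models, inexact restoration, trust-region methods, list decoding, worst-case evaluation complexity.

\noindent\textbf{AMS subject classifications}: 65K05, 90C26, 90C60.}

\section{Introduction}
This paper concerns the computation of approximate stationary points of a smooth function that is expensive to evaluate exactly. The leading example is the finite sum
\begin{equation}\label{minf}
\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N\phi_i(x),
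\end{equation}
for which an evaluation at full precision takes a pass over all $N$ terms, whereas an average over a subsample is cheap.

Stochastic trust-region methods \cite{BSV,BCMS,CMS} treat such an average as a random model, which is accurate with a fixed probability and may be arbitrarily wrong otherwise. This description covers bias, outliers and failed computations, and it preserves the $O(\epsilon^{-2})$ iteration bound of the deterministic theory when the probability is large enough. See \cite{BCS} for a survey of inexact oracles.

A second line of work applies Inexact Restoration \cite{MP} to the precision of the evaluations \cite{BKM,KM}. Full precision is regarded as a constraint, which may be violated for a while and restored when needed. Bellavia, Kreji\'c, Morini and Rebegoldi \cite{BKMR} joined the two lines in their method SIRTR. They bound the expected time to reach a near-stationary point without appealing to full precision. Their hypotheses involve only the accuracy of gradients, with probability larger than $1/2$. In their experiments, termination before full precision is reached is one of the main measures of success.

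Their work suggests a question that is independent of any particular method: given the reliability of the cheap estimates, how much full precision can be saved? We answer it, up to constant factors, for models that are accurate with any fixed probability $p\le1/3$. The answer is a trade-off between the two kinds of evaluations, and it is governed by the integer $\lfloor1/p\rfloor$.

Section \ref{sec:model} fixes the setting, reviews earlier results and describes ours. Section \ref{sec:algo} gives the algorithm and its complexity. Section \ref{sec:lower} proves the matching lower bounds.

\section{Random models and full precision}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean norm. The form \eqref{minf} plays no role in the proofs, which use only the following two assumptions.

\begin{assumption}\label{assf}
The gradient of $f:\R^n\to\R$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$ at the starting point $x_0$.
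\end{assumption}

A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla f(x)\|\le\epsilon$, and we set $T=L\Delta/\epsilon^2$. An \emph{exact call} at $x$ returns $f(x)$ and $\nabla f(x)$. An \emph{inexact call} takes a point $x$ and a radius $\delta>0$, and returns the coefficients $(v,g)$ of a linear model $s\mapsto v+g^Ts$.

\begin{assumption}\label{assp}
There are $\kappa>0$, $p_f\in[0,1]$ and $p_g\in(0,1]$ such that every inexact call satisfies, conditionally on the past,
\begin{equation}\label{acc}
\mathbb P\big(|v-f(x)|\le\kappa\delta^2\big)\ge p_f,\qquad
\mathbb P\big(\|g-\nabla f(x)\|\le\kappa\delta\big)\ge p_g .
\end{equation}
\end{assumption}

Nothing is assumed about the inaccurate answers. The $p$-probabilistically fully linear models of \cite{BSV,CMS} satisfy \eqref{acc} with $p_f=p_g=p$. The choice $p_f=0$ means that accuracy is imposed on gradients only, as in \cite{BKMR}. Algorithms may be randomized and know $L,\Delta,\epsilon,\kappa,p_f,p_g$.

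\begin{definition}
For $B\le\infty$, let $\Ex(B)$ be the least $E$ with the following property. Some algorithm, making at most $B$ inexact and $E$ exact calls, returns an $\epsilon$-stationary point with probability at least $2/3$, in every dimension and whenever Assumptions \ref{assf} and \ref{assp} hold.

For an algorithm that makes inexact calls only, the \emph{hitting time} $\hit$ is the index of the first call made at an $\epsilon$-stationary point.
\end{definition}

As in \cite{BKMR,BCMS}, the algorithm does not have to recognize that the hitting time has occurred.

With exact calls alone, $\Theta(T)$ calls are necessary and sufficient \cite{CDHS}. With inexact calls alone, the expected hitting time is $O(\epsilon^{-2})$ if $p_f$ and $p_g$ are large enough \cite{BCMS}. Small values of $p_g$ are allowed by Gratton, Royer, Vicente and Zhang \cite{GRVZ}, who evaluate $f$ exactly at each iteration. They are also allowed by Scheinberg and Xie \cite{SX}, who assume that the errors in the function values are bounded or have bounded moments.

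Estimation from a minority of good data is the subject of list-decodable learning. Charikar, Steinhardt and Valiant \cite{CSV} study it together with a semi-verified model, in which a few trusted data select from a list of candidates; our exact calls have that role. Diakonikolas, Karmalkar, Park and Tzamos \cite{DKPT} obtain lists containing a stationary point when the gross part of the gradient noise is independent of $x$. Under \eqref{acc} the errors may depend on $x$, and so they may imitate other objective functions.

\subsection{Our contribution}
Let $p_f,p_g\le1/3$, and put
\begin{equation}\label{param}
k=\lfloor1/p_f\rfloor,\qquad \nu_k=2^{k-2},\qquad \alpha_k=1-\frac1{\nu_k},\qquad
\Gamma_k(B)=\min\big\{(\log B)^{1/(\nu_k-1)},\,T^{1/\nu_k}\big\}.
\end{equation}
For $p_f=0$ we set $k=\infty$, $\alpha_\infty=1$ and $\Gamma_\infty=1$. Theorems \ref{thm:upper} and \ref{thm:lower} show that, for large $T$ and all $T^2\le B\le\infty$,
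\begin{equation}\label{main}
\Ex(B)=\Theta\Big(\frac{T}{\Gamma_k(B)}\Big),
\end{equation}
and that the optimal worst-case value of $\mathbb E[\hit]$ is $\exp(\Theta(T^{\alpha_k}))$. The constants depend only on $p_f$ and $p_g$. The same formulas hold for $p$-probabilistically fully linear models with $p\le1/3$. The first cases, for fixed $L$ and $\Delta$, have the following orders.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
 & $\Ex(B)$, $B\ge T^2$ polynomial in $T$ & $\Ex(\infty)$ & $\log\mathbb E[\hit]$\\ \hline
$1/4<p_f\le1/3$ & $\epsilon^{-2}/\log(1/\epsilon)$ & $\epsilon^{-1}$ & $\epsilon^{-1}$\\
$1/5<p_f\le1/4$ & $\epsilon^{-2}/\log^{1/3}(1/\epsilon)$ & $\epsilon^{-3/2}$ & $\epsilon^{-3/2}$\\
$1/6<p_f\le1/5$ & $\epsilon^{-2}/\log^{1/7}(1/\epsilon)$ & $\epsilon^{-7/4}$ & $\epsilon^{-7/4}$\\
$p_f=0$ & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$
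\end{tabular}
\end{center}

Three conclusions follow. First, occasional restoration cannot make up for unreliable models. A method of polynomial cost needs as many exact calls as gradient descent, up to a power of a logarithm that we identify. Second, function estimates of any fixed positive reliability are useful: they reduce the number of exact calls by an unbounded factor, and they lower the power of $1/\epsilon$ in the exponent of exhaustive search. Third, this gain is lost when accuracy is imposed on gradients only. In that case unlimited inexact calls save no more than a constant factor.

Our algorithm is recursive in $k$. For completeness we also prove the base case $p_f>1/3$, in which a bounded number of exact calls suffices. The contribution claimed here is the determination of the complexity below that range.

\section{The Algorithm}\label{sec:algo}
In this section $p_f>0$ unless stated otherwise, $k=\max\{2,\lfloor1/p_f\rfloor\}$ and $m=\lfloor1/p_g\rfloor$. Thus $p_f>1/(k+1)$ and $p_g>1/(m+1)$. The letter $C$ denotes constants that depend only on $p_f$ and $p_g$. Note that $\alpha_2=0$ and $\alpha_k=(1+\alpha_{k-1})/2$.

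We replace $f$ by $x\mapsto100L\epsilon^{-2}f(\epsilon x/(10L))$. The gradient is then $1$-Lipschitz and the initial gap is at most $100T$. The goal is a point with $\|\nabla f\|\le10$, which we simply call \emph{stationary}. All inexact calls use, in the original units, the radius $\delta=\min\{\epsilon/(100\kappa),\epsilon/\sqrt{1000\kappa L}\}$. After scaling, both tolerances in \eqref{acc} are at most $1/10$.

The steps are minimizers of linear models over balls. If $g\neq0$ and $\|g-\nabla f(y)\|\le1$, then for $\eta>0$
\begin{equation}\label{desc}
f(y-\eta g/\|g\|)\le f(y)-\eta\|g\|+\eta+\eta^2/2 .
\end{equation}

We first turn repeated calls into short lists. The next lemma is a standard list version of the confidence boosting of \cite{NY}.

\begin{lemma}\label{lem:list}
Let $j\ge1$ be an integer and $p>1/(j+1)$. Suppose that each of $s$ random vectors lies within $1/10$ of $z$ with probability at least $p$, conditionally on the preceding ones. From these vectors one can compute a list of $j$ vectors, one of which lies within $1/2$ of $z$, except with probability at most $\exp(-2s(p-1/(j+1))^2)$.
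\end{lemma}

\begin{proof}
Call a sample popular if more than $s/(j+1)$ samples lie within $1/5$ of it. Take a maximal set of popular samples at mutual distances greater than $2/5$. The balls of radius $1/5$ around them are disjoint, so the set has at most $j$ elements. Pad it arbitrarily to $j$ entries.

The number of samples within $1/10$ of $z$ stochastically dominates a binomial variable with parameters $s$ and $p$. By Hoeffding's inequality, it exceeds $s/(j+1)$ except with the stated probability. In that case each of these samples is popular, hence within $2/5$ of an entry of the list.
\end{proof}

To \emph{probe} $x$ means to make $s$ inexact calls at $x$, to apply Lemma \ref{lem:list} to the values and to the gradients, and to add $1/2$ to the listed values. This gives a list $V(x)$ of $k$ numbers and a list $G(x)$ of $m$ vectors. Entries $v\in V(x)$ and $g\in G(x)$ are called \emph{accurate} if, respectively,
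\[
f(x)\le v\le f(x)+1,\qquad \|g-\nabla f(x)\|\le1 .
\]
The probe is \emph{true} if both lists contain an accurate entry. If a run makes at most $\Pi$ probes, then with $s=\lceil C\log(2\Pi)\rceil$ all of them are true with probability at least $2/3$.

A vector $g$ is \emph{long} if $\|g\|\ge9$. If an accurate entry of $G(x)$ is not long, then $x$ is stationary. Finally, a point $x$ is \emph{good for the level $W$} if it is stationary or $f(x)\le W$.

The core of the method is a procedure $\Search_k(x,U,h)$, which makes no exact calls. It receives a point $x$, a presumed upper bound $U$ on $f(x)$ and an integer $h\ge1$. It returns a set that should contain a point good for the level $U-h$.

The procedure rests on the following alternative. If the largest entry of $V(u)$ is low, then $f(u)$ is certainly low and the search can restart from $u$. If it is higher than smoothness allows, then it is wrong and can be deleted, which leaves lists of length $k-1$. For $k=2$ the state of the search is either one point, the anchor, or at most $m$ walkers, each of which is active or stopped.

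\algobox{Algorithm 3.1: $\Search_2(x,U,h)$}{
Start with the anchor $x$. For $t=1,\dots,h$, set $W=U-t-5$ and perform one of the following two steps.
\begin{enumerate}
\item If the state is an anchor $z$, probe $z$. Replace the anchor by one walker for each $g\in G(z)$. The walker is active at $z-g/\|g\|$ if $g$ is long, and stopped at $z$ otherwise.
\item If the state consists of walkers, treat each active walker $y$ as follows. Probe $y$ and, for each long $g\in G(y)$, probe $y_g=y-3g/\|g\|^2$. Say that $g$ passes if $\min V(y_g)\le W-1$. If no $g$ passes, stop the walker. Otherwise move it to $y_g$, where $g$ is a passing vector of largest norm.

If some walker has just moved to a point $y_g$ with $\max V(y_g)\le W+5$, discard all walkers and make that point the anchor.
\end{enumerate}
Return the anchor, or the positions of the walkers.}

For $k\ge3$ the search keeps a set $P$ of candidates and a presumed decrease $d$. A decrease of $d$ permits the deletion of the largest entry within a distance of order $\sqrt d$. This square root is the source of the exponents $\alpha_k$.

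\algobox{Algorithm 3.2: $\Search_k(x,U,h)$ for $k\ge3$}{
Let $\rho=4^{k-3}$.
\begin{enumerate}\setcounter{enumi}{-1}
\item Set $P=\{x\}$ and $d=0$.
\item If $d\ge h$, return $P$. Otherwise set $\ell=\max\{1,\lfloor\sqrt{d/12}/\rho\rfloor\}$.
\item Probe each $y\in P$. The children of $y$ are $y$ itself, the points $y-g/\|g\|$ for the long $g\in G(y)$ and, if $\ell\ge2$, the points returned by $\Search_{k-1}(y,U-d,\ell)$. One largest entry is deleted from each list $V(u)$ before it is passed to $\Search_{k-1}$.
\item If $\ell\ge2$ and some point $u$ probed during Step 2 had $\max V(u)\le U-\lceil d/2\rceil$ before the deletion, replace $(x,U,h)$ by $(u,U-\lceil d/2\rceil,h-\lceil d/2\rceil)$ and go to Step 0 (\emph{restart}).
\item Replace $P$ by the set of all children, replace $d$ by $d+\ell$, and go to Step 1.
\end{enumerate}}

We call one execution of Steps 2--4 a \emph{stage}, and the stages that follow one execution of Step 0 a \emph{pass}. The complete method alternates searches with restorations of full precision.

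\algobox{Algorithm 3.3: search with restoration}{
Given an integer $h\ge1$, let $J=\lfloor100T/h\rfloor+1$. For $j=0,\dots,J$:
\begin{enumerate}
\item Make an exact call at $x_j$. If $x_j$ is stationary or $j=J$, return $x_j$.
\item Run $\Search_k(x_j,f(x_j),h)$.
\item Select $x_{j+1}$ among the returned points by the rule of Lemma \ref{lem:select}.
\end{enumerate}}

\subsection{On the points generated by the search}

\begin{lemma}\label{lem:two}
If $f(x)\le U$ and all probes are true, then one of the at most $m$ points returned by $\Search_2(x,U,h)$ is good for the level $U-h$.
\end{lemma}

\begin{proof}
We show that after round $t$ one of the following holds: the state is an anchor with $f\le U-t$; some walker is stopped at a stationary point; some walker is active with $f\le U-t-6$. This is true for $t=0$, and for $t=h$ it gives the claim.

Suppose that round $t$ performs Step 1, and let $g^*\in G(z)$ be accurate. If $g^*$ is not long, its walker is stopped at a stationary point. Otherwise \eqref{desc} with $\eta=1$ shows that its walker has $f\le U-(t-1)-7.5\le U-t-6$.

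Suppose that round $t$ performs Step 2. A new anchor satisfies $f\le\max V\le W+5=U-t$. So assume that no anchor is created. Stopped walkers stay where they are, and it remains to consider an active walker $y$ with $f(y)\le U-(t-1)-6=W$. Let $g^*\in G(y)$ be accurate. If $g^*$ is long, then \eqref{desc} with $\eta=3/\|g^*\|\le1/3$ gives $f(y_{g^*})\le W-2$, so $g^*$ passes. Hence the walker can stop only at a stationary point.

If the walker moves to $y_g$, then $\|g\|\ge\|g^*\|$, because $g^*$ either passes or is not long. Thus $\|\nabla f(y)\|\le\|g\|+1$, and with $\eta=3/\|g\|$ we get
\[
f(y_g)\le W+3+\eta+\eta^2/2\le W+4 .
\]
The accurate entry of $V(y_g)$ is therefore at most $W+5$. Since no anchor was created, $\max V(y_g)>W+5$. The accurate entry is then the smaller of the two, and $f(y_g)\le W-1=U-t-6$.
\end{proof}

The next bounds hold whether or not the probes are true.

\begin{lemma}\label{lem:size}
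All points probed or returned by $\Search_k(x,U,h)$ lie within $4^{k-2}h$ of $x$. The number of probes is at most $m(m+1)h$ if $k=2$, and at most $\exp(Ch^{\alpha_k})$ if $k\ge3$. For $k\ge3$, each pass has at most $C\sqrt h$ stages.
\end{lemma}

\begin{proof}
For $k=2$, each round makes at most $m(m+1)$ probes and its steps have length at most $1$. Let $k\ge3$ and argue by induction on $k$.

During a pass, $P$ lies within $\rho d$ of the current $x$. The points probed or created in a stage lie within $\rho(d+\ell)\le2\rho h$ of it. A restart moves $x$ by at most $\rho(d+\ell)\le4\rho\lceil d/2\rceil$, and it decreases $h$ by $\lceil d/2\rceil\ge1$ while keeping $h$ positive. Induction on $h$ gives the radius $4\rho h=4^{k-2}h$. It also shows that there are at most $h$ passes.

Since $\ell\ge\max\{1,\sqrt d/(7\rho)\}$, at most $21\rho2^i+1$ stages of a pass start with $d\in[4^i,4^{i+1})$. Summing over $4^i<h$, and counting the stage with $d=0$, gives at most $C\sqrt h$ stages. Moreover $\ell\le\sqrt h$ in every stage.

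Let $Z_k(h)$ be the largest possible size of the set $P$ (of the output, if $k=2$), and let $\Pi_k(h)$ be the largest number of probes, over all inputs with third argument at most $h$. Then $Z_2\le m$ and
\[
Z_k(h)\le\big(m+1+Z_{k-1}(\sqrt h)\big)^{C\sqrt h},\qquad
\Pi_k(h)\le Ch^{3/2}Z_k(h)\big(1+\Pi_{k-1}(\sqrt h)\big).
\]
As $\alpha_k=(1+\alpha_{k-1})/2$, both are at most $\exp(Ch^{\alpha_k})$.
\end{proof}

The search may return exponentially many points, but few exact calls are needed to choose among them. The reason is that exact calls are postponed until the search has ended, so none is spent on a pass that ends with a restart.

\begin{lemma}\label{lem:select}
There is a rule that uses the record of a run of $\Search_k(x,U,h)$ and at most $Ch^{\alpha_k}$ exact calls to select one of the returned points. If $f(x)\le U$ and all probes are true, the selected point is good for the level $U-h$.
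\end{lemma}

\begin{proof}
For $k=2$, evaluate all returned points and use Lemma \ref{lem:two}. Let $k\ge3$. A restart preserves the inequality $f(x)\le U$, because $f(u)\le\max V(u)$, and it does not change $U-h$. We may thus restrict attention to the last pass.

We follow one line of descendants of its starting point, keeping a point $y\in P$ that is good for the level $U-d$. At each stage we make an exact call at $y$. If $y$ is stationary, we keep it. Otherwise $f(y)\le U-d$ and $\|\nabla f(y)\|>10$, and there are two cases.

If $\|\nabla f(y)\|\ge\ell+3$, let $g$ be the entry of $G(y)$ closest to $\nabla f(y)$. It is accurate and long, and $\|g\|\ge\ell+2$. By \eqref{desc}, the child $y-g/\|g\|$ has $f\le U-d-\ell$, and we select it.

If $\|\nabla f(y)\|<\ell+3$, then $\ell>7$. So $\Search_{k-1}(y,U-d,\ell)$ was run, and $12\rho^2\ell^2\le d$. By Lemma \ref{lem:size}, every point $u$ that it probed lies within $\rho\ell$ of $y$. Therefore
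\[
f(u)+1\le U-d+(\ell+3)\rho\ell+\tfrac12\rho^2\ell^2+1\le U-d+6\rho^2\ell^2\le U-\lceil d/2\rceil<\max V(u),
\]
where the last inequality holds because there was no restart. The deleted entry was thus not accurate, and all probes received by $\Search_{k-1}$ were true. We select a child by the rule for $k-1$. By induction it is good for the level $U-d-\ell$.

At the end $d\ge h$, as required. If the hypotheses fail and a prescribed choice is unavailable, the rule chooses arbitrarily. In all cases the largest number $E_k(h)$ of exact calls satisfies $E_2\le m$ and $E_k(h)\le C\sqrt h\,(1+E_{k-1}(\sqrt h))$. Hence $E_k(h)\le Ch^{\alpha_k}$.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:upper}
Let $p_f\ge0$ and $p_g>0$. There are $C$ and $T_0$, depending only on $p_f$ and $p_g$, such that the following hold for $T\ge T_0$.
\begin{itemize}
\item[i)] If $p_f>1/3$ and $B\ge CT\log T$, then $\Ex(B)\le m+2$.
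\item[ii)] If $p_f\le1/3$ and $T^2\le B\le\infty$, then $\Ex(B)\le CT/\Gamma_k(B)$.
\item[iii)] If $p_f\le1/3$, some algorithm without exact calls has $\mathbb E[\hit]\le\exp(CT^{\alpha_k})$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p_f>0$, and suppose that all probes of Algorithm 3.3 are true. If $x_0,\dots,x_J$ were all nonstationary, Lemma \ref{lem:select} would give $f(x_J)\le f(x_0)-Jh<\inf f$. So the algorithm succeeds with probability at least $2/3$.

i) Take $h=\lfloor100T\rfloor+1$, so that $J=1$. There are $O(T)$ probes and at most $m+2$ exact calls.

ii) Take $h=\lfloor\min\{T,(c\log B)^{1/\alpha_k}\}\rfloor$, with $c>0$ so small that each search makes at most $B^{1/4}$ probes. For large $T$ we have $h\ge1$. If $B<\infty$, there are at most $101TB^{1/4}\le101B^{3/4}$ probes, and so at most $CB^{3/4}\log B\le B$ inexact calls. The number of exact calls is at most
\[
(J+1)(1+Ch^{\alpha_k})\le CTh^{-1/\nu_k}.
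\]
Since $\alpha_k\nu_k=\nu_k-1$, this is at most $CT/\Gamma_k(B)$.

iii) Probe $x_0$, run $\Search_k(x_0,U,h)$ with $h=\lfloor100T\rfloor+2$ for each $U\in V(x_0)$, and make one call at every returned point. Suppose that all probes are true. For the accurate $U$ we have $U-h<\inf f$, so the good point whose existence is given by Lemma \ref{lem:select} is stationary. One such run costs at most $\exp(CT^{\alpha_k})$ calls, and it succeeds with conditional probability at least $2/3$. Repeating it gives the bound.

Finally let $p_f=0$. Then ii) follows from gradient descent with exact calls. For iii), probe the gradients only, and explore all sequences of at most $\lfloor100T/7\rfloor+1$ steps $y\mapsto y-g/\|g\|$ with $g\in G(y)$ long. This takes $\exp(CT)$ calls. By \eqref{desc}, the sequence that follows accurate entries meets a stationary point. Repeat as before.
\end{proof}

\section{Lower bounds}\label{sec:lower}
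We construct many functions that have disjoint sets of near-stationary points, and yet take few different values at each point. Write $x=(t,y)\in\R\times\R^{n-1}$, and think of $t$ as time. Each function has the form $t-P(t,y)$, where $P(t,\cdot)$ is a well that moves and deepens at rate $2$. The function then decreases in $t$ along the bottom of the well, and increases in $t$ outside it.

The path of the well encodes a secret string. A well of depth $R^2$ must have radius of order $R$, so it needs time of order $R$ to move to one of two disjoint positions. To encode bits faster we freeze the well, let a narrower well move on its flat bottom, and later transfer the whole depth to the narrow well. Each level of nesting adds one possible function value at a point, but it adds no possible gradient.

The \emph{jet} of a function at a point is the pair formed by its value and its gradient. All constants in this section are absolute.

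\subsection{Moving wells}
Let $\beta(u)=1$ for $u\le1$, $\beta(u)=\cos^2(\pi(u-1)/2)$ for $1\le u\le2$, and $\beta(u)=0$ for $u\ge2$. Then $\beta'$ is Lipschitz and
\begin{equation}\label{beta}
|\beta'|=\pi\sqrt{\beta(1-\beta)}\ge\min\{\beta,1-\beta\}.
\end{equation}

\begin{lemma}\label{lem:well}
Let $K,R\ge1$. Let $A,D,\varrho:I\to\R$ and $z:I\to\R^{n-1}$ have Lipschitz derivatives on an interval $I$. Suppose that, with second derivatives taken almost everywhere,
\begin{itemize}
\item[a)] $0\le A\le KR^2$, $A'\le0$, $A'+D'=2$ and $1\le\varrho\le R$;
\item[b)] $0<D\le K\varrho^2$, $D'\le KD/\varrho$, $|D''|\le K$, $|\varrho'|+\|z'\|\le K$ and $|\varrho''|+\|z''\|\le K/\varrho$;
\item[c)] at each $t$, either $A=A'=0$, or $z=0$ and $A'=0$, or $\|z\|+2\varrho\le R$.
\end{itemize}
Then
\begin{equation}\label{well}
P(t,y)=A(t)\,\beta\Big(\frac{\|y\|}{R}\Big)+D(t)\,\beta\Big(\frac{\|y-z(t)\|}{\varrho(t)}\Big)
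\end{equation}
satisfies $\|\nabla(t-P)\|\ge1/(6K)$ on $I\times\R^{n-1}$, and $\nabla P$ is Lipschitz with a constant that depends only on $K$.
\end{lemma}

\begin{proof}
The gradient of $y\mapsto\beta(\|y\|)$ is bounded and Lipschitz with absolute constants. Where $\xi=(y-z)/\varrho$ has norm at most $2$, its first derivatives are $O(1/\varrho)$ and its second derivatives are $O(1/\varrho^2)$, by b). The second derivatives of the last term of \eqref{well} are therefore $O(|D''|+D'/\varrho+D/\varrho^2)$. This is $O(1)$, because $2\le D'\le K^2\varrho$. The first term is treated in the same way, using $|A'|\le D'\le K^2R$ and $|A''|=|D''|$.

Let $F=t-P$ and $u=\|y-z\|/\varrho$. If $u\ge2$, then $\partial_tF=1-A'\beta(\|y\|/R)\ge1$. Let $u<2$, and put $s=(D/\varrho)|\beta'(u)|$. In each case of c) we have $A'\beta(\|y\|/R)=A'$ and $\|\nabla_yF\|\ge s$. In the second case this holds because the two terms of $P$ are nonincreasing functions of $\|y\|$. Since $|\partial_tu|\le2K/\varrho$ wherever $\beta'(u)\ne0$, we obtain
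\[
\partial_tF=-1+D'(1-\beta(u))+\theta,\qquad|\theta|\le2Ks .
\]
By b) and \eqref{beta}, $D'\min\{\beta(u),1-\beta(u)\}\le Ks$. If $\beta(u)\ge1/2$, it follows that $\partial_tF\le-1+3Ks$. If $\beta(u)<1/2$, then $D'\ge2$ gives $\partial_tF\ge1-3Ks$. So either $s\ge1/(6K)$ or $|\partial_tF|\ge1/2$.
\end{proof}

\subsection{Blocks and chains}
Fix a real number $q\ge2^{12}$. For $i\ge0$ define radii $R_i$, durations $\tau_i$, and integers $\ell_i$ and $b_i$ by $\tau_0=R_0$, $b_0=1$ and
\[
R_i=2^{i+1}q^{2^i},\qquad \ell_i=\lceil R_i^2/\tau_i\rceil,\qquad
\tau_{i+1}=\ell_i\tau_i+2R_{i+1},\qquad b_{i+1}=\ell_ib_i .
\]
Then $R_{i+1}=2^{-i}R_i^2$. Since $q^{2^i}\ge34^2\,2^{i+1}$, we have
\begin{equation}\label{radii}
68R_i^{3/2}\le R_{i+1}\le R_i^2 .
\end{equation}
By induction on $i$,
\begin{equation}\label{times}
R_i\le\tau_i\le R_i^2\le\ell_i\tau_i\le2R_i^2,\qquad
\tau_{i+1}\le4R_i^2,\qquad \tau_{i+1}\le(1+2^{1-i})\ell_i\tau_i .
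\end{equation}
The last inequality gives
\begin{equation}\label{rate}
\tau_i\le2q\,b_i\prod_{j\ge0}(1+2^{1-j})\le110\,q\,b_i .
\end{equation}
A block of level $i$ will encode $b_i$ bits in time $\tau_i$. By \eqref{rate}, the time per bit is $O(q)$ at every level.

For binary strings $a$ and $w$ of equal length, let $\lambda(a,w)$ be the length of their longest common prefix.

\begin{definition}
A family of functions $(P_a)$, $a\in\{0,1\}^b$, has \emph{type $j$} if the following hold at each point $x$ of its domain.
\begin{itemize}
\item The gradients $\nabla P_a(x)$ take at most two nonzero values.
\item There are a string $w\in\{0,1\}^b$ (the \emph{address}) and integers $\mu_0,\dots,\mu_j\in[0,b]$ (the \emph{marks}) such that the jet of $P_a$ at $x$ depends on $a$ only through the set $\{l:\mu_l\le\lambda(a,w)\}$. For $l\ge1$, the mark $\mu_l$ is a multiple of $b_{l-1}$.
\end{itemize}
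\end{definition}

\begin{definition}
Let $R=R_i$ and $D_0\in[R^2,7R^2]$, and let $Y$ be a subspace of $\R^{n-1}$. A \emph{block} of level $i$ with depth $D_0$ and subspace $Y$ is a family of type $i$ of $C^1$ functions $P_a$ on $[0,\tau_i]\times\R^{n-1}$, $a\in\{0,1\}^{b_i}$, together with \emph{exits} $z_a\in Y$, such that:
\begin{itemize}
\item[(B1)] $P_a$ has the jets of $(D_0+2t)\beta(\|y\|/R)$ at $t=0$, and those of $(D_0+2t)\beta(\|y-z_a\|/R)$ at $t=\tau_i$;
\item[(B2)] the exits have norm at most $13R$ and mutual distances at least $6R$;
\item[(B3)] the jet of $P_a$ is zero unless $\dist(y,Y)<2R$ and $\|y\|<15R$;
\item[(B4)] $0\le P_a\le D_0+2t$, $\nabla P_a$ is $C_0$-Lipschitz, and $\|\nabla(t-P_a)\|\ge c_0$.
\end{itemize}
The absolute constants $C_0\ge1$ and $c_0\in(0,1]$ are fixed in Lemma \ref{lem:block}.
\end{definition}

Blocks can be concatenated. Let $1\le\ell\le\ell_i$ and $D_0\in[R_i^2,3R_i^2]$. Take $\ell$ blocks $(P^{(l)}_\cdot,z^{(l)}_\cdot)$ of level $i$, with mutually orthogonal subspaces $Y_l$ and depths $D_0+2(l-1)\tau_i$. These depths are admissible by \eqref{times}. For $a=(a_1,\dots,a_\ell)$ with $a_l\in\{0,1\}^{b_i}$, set
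\[
Q_a(t,y)=P^{(l)}_{a_l}\Big(t-(l-1)\tau_i,\ y-\sum_{j<l}z^{(j)}_{a_j}\Big),\qquad (l-1)\tau_i\le t\le l\tau_i .
\]
We call $(Q_a)$ a \emph{chain} of level $i$ with depth $D_0$. Its exits are $z_a=\sum_lz^{(l)}_{a_l}$.

\begin{lemma}\label{lem:chain}
A chain of level $i$ is a $C^1$ family of type $i+1$. It satisfies (B4), and it satisfies (B1) with final time $\ell\tau_i$. Its exits have mutual distances at least $6R_i$, and $\|z_a\|+2R_i\le R_{i+1}/2$. Its jets vanish for $\|y\|\ge R_{i+1}/2$.
\end{lemma}

\begin{proof}
By (B1), consecutive pieces have the same jets where they meet. This gives $C^1$ regularity, (B1) and (B4). The separation of the exits follows from (B2) and orthogonality. By \eqref{times} we have $\ell\le2R_i$, so \eqref{radii} gives
\[
13R_i\sqrt\ell+15R_i\le34R_i^{3/2}\le R_{i+1}/2 .
\]
Together with (B2), (B3) and orthogonality, this proves the two statements involving $R_{i+1}/2$.

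Fix a point whose time lies in the $l$-th interval. The shifts $\sum_{j<l}z^{(j)}_{a_j}$ of two different prefixes $(a_1,\dots,a_{l-1})$ differ by a vector that is orthogonal to $Y_l$ and has norm at least $6R_i$. By (B3), at most one prefix gives nonzero jets at the point. In particular there are at most two nonzero gradients.

As address take this prefix (any prefix, if there is none), followed by the address given by the $l$-th block and by arbitrary bits. Add $(l-1)b_i$ to the marks of that block, and introduce the new mark $\mu_{i+1}=(l-1)b_i$. If $\lambda(a,w)<\mu_{i+1}$ the jet is zero, and otherwise it is determined by the other marks. The divisibility conditions are preserved, because $b_j$ divides $b_i$ for $j\le i$.
\end{proof}

\begin{lemma}\label{lem:block}
There are absolute constants $C_0$ and $c_0$ such that blocks exist for every $q\ge2^{12}$, every level $i$, every admissible depth, and every subspace of dimension $(i+1)b_i$.
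\end{lemma}

\begin{proof}
Let $R=R_i$ and $\sigma(t)=\sin^2(\pi t/(2R))$. On $[0,R]$ the function $\sigma$ increases from $0$ to $1$ and has zero derivative at both ends. Moreover $\sigma'=O(1/R)$ and $\sigma''=O(1/R^2)$. We shall apply Lemma \ref{lem:well} with a single absolute constant $K$. We let $c_0=1/(6K)$. We choose $C_0$ to dominate the Lipschitz constant given by that lemma, as well as that of the gradient of $7R^2\beta(\|y\|/R)$.

For $i=0$, let $e$ be a unit vector of $Y$. Use \eqref{well} with $A=0$, $D=D_0+2t$, $\varrho=R$ and $z=(-1)^a3R\sigma(t)e$, where $a\in\{0,1\}$. The hypotheses of Lemma \ref{lem:well} and (B1)--(B4) hold. The family has type $0$, with $\mu_0=1$.

Let $i\ge1$, $r=R_{i-1}$ and $A_0=D_0-r^2$. By \eqref{radii}, $2r\le R\le r^2$ and $R^2/2\le A_0\le7R^2$. Split $Y$ orthogonally as $Y'\oplus Y''$, with dimensions $ib_i$ and $b_i$. Put $t_1=R+\ell_{i-1}\tau_{i-1}$, so that $\tau_i=t_1+R$. The block has three phases.

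\smallskip
\emph{Phase I, $0\le t\le R$: an inner well shrinks.} For all $a$, use \eqref{well} with
\[
A=A_0,\qquad D=r^2+2t,\qquad z=0,\qquad \varrho=R-\sigma(t)(R-r).
\]
Here $\varrho\le R\le D\le3r^2\le3\varrho^2$, so Lemma \ref{lem:well} applies. The function does not depend on $a$, and all marks can be taken equal to zero.

\smallskip
\emph{Phase II, $R\le t\le t_1$: the inner well runs through a chain.} Let $(Q_a)$ be a chain of $\ell_{i-1}$ blocks of level $i-1$ with depth $r^2+2R$, whose subspaces decompose $Y'$. It is indexed by $\{0,1\}^{b_i}$. Denote its exits by $\bar z_a$, and set
\[
P_a(t,y)=A_0\beta(\|y\|/R)+Q_a(t-R,y).
\]
For $\|y\|<R$ we have $\nabla P_a=\nabla Q_a$. For $\|y\|>R/2$ only the first term is present, and $\partial_t(t-P_a)=1$. These two open sets cover the domain, which is convex. Hence (B4) holds with the same $C_0$ and $c_0$. The type is that of the chain, namely $i$.

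\smallskip
\emph{Phase III, $t_1\le t\le\tau_i$: the depth passes to the inner well.} Choose $2^{b_i}$ vectors $e_a\in Y''$ with norms at most $12$ and mutual distances at least $6$. They exist by a volume comparison, since the balls of radius $6$ around a maximal such set cover the ball of radius $12$. With $\sigma=\sigma(t-t_1)$, use \eqref{well} with
\[
A=A_0\beta(1+30\sigma),\qquad D=D_0+2t-A,\qquad z=\bar z_a+\sigma Re_a,\qquad\varrho=r+\sigma(R-r).
\]
Condition a) of Lemma \ref{lem:well} is clear, and so are the bounds in b) on the derivatives of $\varrho$ and $z$. Write $D=(r^2+2t)+(A_0-A)$. By \eqref{times}, $r^2\le r^2+2t\le9r^2$. Also $\sigma^2\le1-\beta(1+30\sigma)\le(15\pi\sigma)^2$, and $\max\{r,\sigma R\}\le\varrho\le r+\sigma R$. Thus $D/\varrho^2$ lies between two positive absolute constants. Since $|\beta'(1+30\sigma)|=O(\sigma)$, we have $D'=2+O(\sigma R)=O(\varrho)$. Moreover $D''=O(A_0/R^2)=O(1)$. This proves b).

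If $\sigma\ge1/30$, then $A=A'=0$. Otherwise Lemma \ref{lem:chain} gives
\[
\|z\|+2\varrho\le\|\bar z_a\|+2r+14\sigma R\le R .
\]
This proves c), and Lemma \ref{lem:well} applies.

The centers $z$ of two different strings are at distance at least $6\sqrt{r^2+\sigma^2R^2}>4\varrho$. So at each point the last term of \eqref{well} has a nonzero jet for at most one string. Take that string as address (any string, if there is none), with $\mu_0=b_i$ and the other marks zero. There are at most two different gradients.

\smallskip
Because $\sigma'$ vanishes at $0$ and $R$, the phases have equal jets where they meet, and (B1) holds with $z_a=\bar z_a+Re_a$. These exits satisfy (B2). In Phases I and II the jets vanish for $\|y\|\ge2R$. In Phase III we have $z\in Y$, $\|z\|\le13R$ and $\varrho\le R$. This gives (B3).
\end{proof}

We now close a chain at both ends.

\begin{lemma}\label{lem:family}
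Let $q\ge2^{12}$ and $S\ge2q$, and let $i$ satisfy $\tau_i\le S<\tau_{i+1}$. There are $b\ge S/(330q)$, a dimension $n$, a point $x_0$, and functions $F_a:\R^n\to\R$, $a\in\{0,1\}^b$, such that:
\begin{itemize}
\item[i)] $\nabla F_a$ is Lipschitz with an absolute constant $C_1\ge1$, and $F_a(x_0)-\inf F_a\le2S$;
\item[ii)] the sets $\{x:\|\nabla F_a(x)\|<c_0\}$ are pairwise disjoint;
\item[iii)] $F_a=H-P_a$, where $H$ does not depend on $a$ and $(P_a)$ has type $i+1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell=\min\{\ell_i,\lfloor S/\tau_i\rfloor\}$ and $b=\ell b_i$. Since $\tau_{i+1}\le3\ell_i\tau_i$, we have $S/3\le\ell\tau_i\le S$. The bound on $b$ then follows from \eqref{rate}. Put $r=R_i$, $R=R_{i+1}$, $t_1=R+\ell\tau_i$ and $n=1+(i+1)b$. Let $(Q_a)$ be a chain of $\ell$ blocks of level $i$, with depth $r^2+2R$ and exits $z_a$. With $\varrho$ as in Phase I, define
\[
P_a(t,y)=\begin{cases}
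r^2+2t-(r^2-2+2e^t)\big(1-\beta(\|y\|/R)\big),&t\le0,\\
(r^2+2t)\,\beta(\|y\|/\varrho(t)),&0\le t\le R,\\
Q_a(t-R,y),&R\le t\le t_1,\\
(r^2+2t_1+2-2e^{t_1-t})\,\beta(\|y-z_a\|/r),&t\ge t_1,
\end{cases}
\]
and $H(t,y)=t+\frac12\max\{0,\|y\|-R/2\}^2$. Let $x_0=(R,0)$.

i) The jets of the four pieces agree where they meet. The second piece is covered by Lemma \ref{lem:well} with $A=0$, and the third by Lemma \ref{lem:chain}. In the first and last pieces, the coefficient of $\beta$ is $O(r^2)$, its first two derivatives are at most $2$ in absolute value, and the radius is at least $r$. This proves the Lipschitz bound. Next, $P_a\le r^2+2t$ for $t\le t_1$, and $P_a\le r^2+2t_1+2$ for $t\ge t_1$. Hence $F_a\ge-r^2-t_1-2$. As $F_a(x_0)=-r^2-R$, the gap is at most $\ell\tau_i+2\le2S$.

ii) Let $t\le0$. If $\|y\|\le R$ then $\partial_tF_a=-1$, and otherwise the radial derivative in $y$ is at least $R/2$. For $0\le t\le R$, Lemma \ref{lem:well} gives $\|\nabla(t-P_a)\|\ge c_0$. The quadratic term of $H$ only increases the radial derivative, which is already nonnegative.

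Let $t\ge R$. If $\|y\|\ge R/2$ then $\partial_tF_a=1$, and otherwise $\nabla F_a=\nabla(t-P_a)$. Thus $\|\nabla F_a\|\ge c_0$ for $t\le t_1$. For $t\ge t_1$ we have $\partial_tF_a=1$ unless $\|y-z_a\|<2r$, and these balls are pairwise disjoint.

iii) The first two pieces do not depend on $a$, and the third has type $i+1$. In the last piece at most one string has a nonzero jet at a given point. We take it as address, with $\mu_0=b$ and the other marks zero.
\end{proof}

\subsection{Complexity analysis}
On these functions, calls amount to queries about a hidden string $a\in\{0,1\}^b$. Fix an integer $b_*\ge1$. A \emph{fine} query $w$ returns $\lambda(a,w)$, and a \emph{coarse} query $w$ returns $\lfloor\lambda(a,w)/b_*\rfloor$. With fine queries alone this is the LeadingOnes problem of black-box complexity \cite{DJW}. We adapt the usual argument that each such query reveals $O(1)$ new bits.

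\begin{lemma}\label{lem:game}
Let $a$ be uniform in $\{0,1\}^b$. Suppose that an algorithm makes at most $E$ fine queries and at most $2^{b_*/2}/6$ coarse queries, and outputs $a$ with probability at least $2/3$. Then $E+1\ge b/8$.
\end{lemma}

\begin{proof}
We may fix the internal randomness, enforce the two budgets on every sequence of answers, and count the output as one more fine query. Call the position $j$ \emph{charged} if $(j-1)\bmod b_*<b_*/2$. At least $b/2$ positions are charged.

Consider a modified run in which we keep a revealed prefix of $a$, of length $s$, starting from $s=0$. When a fine query $w$ agrees with this prefix, we reveal further bits up to and including the first disagreement with $w$, or to the end of the string. We then continue to reveal bits as long as the next position is uncharged. Fine queries are answered correctly, and coarse queries are answered by $\lfloor\min\{\lambda(a,w),s\}/b_*\rfloor$. All answers depend only on revealed bits. Given the history, the other bits are therefore independent and uniform.

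Before each query, either $s=b$ or the position $s+1$ is charged. A coarse answer can thus be wrong only if $w$ matches more than $b_*/2$ unrevealed bits, which has probability at most $2^{-b_*/2}$. So the modified run coincides with the true run with probability at least $5/6$, and it outputs $a$ with probability at least $1/2$.

When it does, all charged positions have been revealed. Each fine query reveals at most $2$ charged positions in expectation. Markov's inequality gives $1/2\le2(E+1)/(b/2)$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $T_0$ with the following property. Let $0\le p_f\le1/3$, $0<p_g\le1/3$ and $T\ge T_0$, and let $k$ be as in \eqref{param}.
\begin{itemize}
\item[i)] For all $3\le B\le\infty$, we have $\Ex(B)\ge cT/\Gamma_k(B)$.
\item[ii)] Every algorithm without exact calls has $\mathbb E[\hit]\ge\exp(cT^{\alpha_k})$ on some instance.
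\end{itemize}
For $p_f>0$, both statements remain true if \eqref{acc} is replaced by the requirement that $(v,g)=(f(x),\nabla f(x))$ with conditional probability at least $p_f$.
\end{theorem}

\begin{proof}
Let $S=c_0^2T/(8C_1)$, and take the family of Lemma \ref{lem:family} for a value of $q$ chosen below. In every case $2^{12}\le q\le\max\{2^{12},\sqrt S\}$, so $S/q$ is large when $T_0$ is large. Set
\[
f_a(x)=\frac{4C_1\epsilon^2}{c_0^2L}\,F_a\Big(\frac{c_0L}{2C_1\epsilon}\,x\Big),
\]
and rescale $x_0$ accordingly. Each $f_a$ satisfies Assumption \ref{assf}. Its gradient is $2\epsilon/c_0$ times that of $F_a$. Hence no point is $\epsilon$-stationary for two different strings.

To answer an inexact call at $x$, we use a partition of the strings into classes, which depends on $x$ only. We return $v$ uniform among the distinct values $f_{a'}(x)$, and $g$ uniform among the distinct gradients $\nabla f_{a'}(x)$, where $a'$ ranges over the class of $a$. By Lemma \ref{lem:family} iii) there are at most three gradients. So \eqref{acc} holds provided that each class gives at most $k$ jets. For the last sentence of the theorem we return instead one of these jets, chosen uniformly. We use two partitions.

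\smallskip
\emph{A single class.} Suppose that $k=\infty$, or that $q^{\nu_k}\ge S$. In the second case $\tau_{k-2}\ge R_{k-2}>S$, so $i\le k-3$ in Lemma \ref{lem:family}. There are then at most $k-1$ marks, and hence at most $k$ jets at each point. In both cases all strings may form one class, and inexact calls carry no information on $a$.

\smallskip
\emph{Classes given by coarse queries.} Let $k<\infty$ and $b_*=b_{k-2}$. Group the strings according to $\lfloor\lambda(a,w)/b_*\rfloor$, where $w$ is the address of $x$. The marks $\mu_l$ with $l\ge k-1$ are multiples of $b_*$, so the class of $a$ determines whether $\mu_l\le\lambda(a,w)$. There are at most $k-1$ other marks, so each class gives at most $k$ jets. An inexact call can be simulated by one coarse query. By \eqref{times} and \eqref{rate},
\[
b_*\ge\frac{R_{k-2}}{110q}\ge\frac{q^{\nu_k-1}}{28}.
\]
Therefore $B\le2^{b_*/2}/6$ as soon as $q^{\nu_k-1}\ge56\log_2(6B)$.

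\smallskip
i) If $k=\infty$, take $q=2^{12}$. Otherwise take
\[
q=\max\Big\{2^{12},\ \min\big\{(56\log_2(6B))^{1/(\nu_k-1)},\,S^{1/\nu_k}\big\}\Big\}.
\]
Then $q=O(\Gamma_k(B))$. With one of the two partitions, the inexact calls can be simulated either without queries or with at most $2^{b_*/2}/6$ coarse queries. An exact call can be simulated by one fine query, and an $\epsilon$-stationary output determines $a$. Lemma \ref{lem:game} gives
\[
\Ex(B)\ge\frac b8-1\ge\frac{S}{2640\,q}-1\ge\frac{cT}{\Gamma_k(B)} .
\]

ii) Take the value of $q$ that corresponds to $B=\infty$, and use a single class. The law of the sequence of called points does not depend on $a$. For a fixed sequence, the finite hitting times of different strings are distinct positive integers. The average of $\hit$ over the $2^b$ strings is therefore at least $2^{b-1}$, and $\mathbb E[\hit]\ge2^{b-1}$ for some $a$. Since $b\ge S/(330q)$ and $q=O(T^{1-\alpha_k})$, the claim follows.
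\end{proof}

\begin{remark}
The exact Taylor model is fully linear on every ball, with constant $L$. The last sentence of Theorem \ref{thm:lower} and Theorem \ref{thm:upper} therefore prove \eqref{main} for $p$-probabilistically fully linear models, for every $0<p\le1/3$.
\end{remark}

\begin{remark}
The lower bounds measure what accuracy in probability can give on its own. They do not apply if the estimates are also unbiased with bounded variance, because averaging then raises the probability of accuracy. This is how the hypotheses of \cite{BKMR,CMS} are enforced for \eqref{minf}. The upper bounds use a single radius $\delta$ of order $\epsilon$. They apply to \eqref{minf} whenever a subsample of some fixed size satisfies \eqref{acc} for that radius.
\end{remark}

\section{Conclusions}
We determined, up to constants, the trade-off between inexact and full-precision evaluations for random models that are accurate with probability at most $1/3$. We also found the order of the logarithm of the optimal expected hitting time when full precision is unavailable. Both depend on the reliability of the function estimates through the number $2^{\lfloor1/p_f\rfloor-2}$.

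If $p_g>1/2$, Lemma \ref{lem:list} gives a single accurate gradient at each point, and no exact call is needed. One range of probabilities is not settled here, namely $p_f\le1/3<p_g\le1/2$. There our upper bounds hold, but the lower-bound construction does not apply, since it needs three gradients at a point.

\end{document}
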